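# On the Exceptions to Square-Root Regret in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

***Abstract*— Square-root lower bounds on regret either restrict the policy or take a worst case over plants, because a policy may be lucky at a particular plant. We ask how many such plants there can be. For memoryless linear quadratic tracking, and for the linear quadratic regulator, we determine the largest Hausdorff dimension of the set of plants at which one policy has regret $O(T^\beta)$. This dimension increases continuously for $\beta<1/2$ and jumps at $\beta=1/2$. The jump disappears if the rate is required only along a subsequence of horizons. In the memoryless case we also characterize all sets of plants on which these rates, or polylogarithmic rates, are attainable.**

## I. Introduction

An adaptive controller learns from the data that its own inputs produce. When the optimal input leaves part of the plant unexcited, regret of order $\sqrt T$ replaces regret of order $\log T$. Ziemann and Sandberg [1] isolated this transition in a tracking problem without state.

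No such lower bound holds for every policy at every plant, since a policy may guess the plant correctly. To exclude this superefficiency, [1] considers regular, nearly unbiased policies and asks whether unbiasedness can be relaxed. The bounds in [2]–[4] take a worst case over nearby plants instead. Neither approach says how often the bound actually fails. We therefore ask: *at how many plants can a single policy beat $\sqrt T$?*

*a) Contribution:* Consider the $n\times m$ gain matrices of rank $k<m$. They form a manifold with $p=nk$ directions that the optimal input reveals and $q=k(m-k)$ directions that it hides. Theorems 5.2 and 6.4 give the following answer, where $0<\beta<1/2$.

| Regret at the plant | Largest dimension of the set of such plants |
|---|---|
| polylogarithmic | $p$ |
| $O(T^\beta)$ | $\min\{p/(1-\beta),\ p+q\beta\}$ |
| $o(\sqrt T)$ | $\min\{2p,\ p+q/2\}$ |
| $O(\sqrt T)$ | $p+q$ |
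| $O(T^\beta)$ along a subsequence | $\min\{(p+q\beta)/(1-\beta),\ p+2q\beta\}$ |

The upper bounds hold for all policies, and one policy attains all of them. Thus every policy has $\limsup R_T/\sqrt T>0$ outside a set of codimension at least $q/2$. Theorem 7.1 gives the same table for the linear quadratic regulator (LQR).

Theorem 6.2 describes the exceptional sets themselves. It gives a necessary and sufficient condition on an arbitrary set of plants for polylogarithmic regret at each of its points. Up to the power of the logarithm, this answers the memoryless form of the question about side information raised in [1].

*b) Related Work:* Faradonbeh, Tewari and Michailidis [5] showed that a Lipschitz identifiability condition suffices for polylogarithmic regret. Liu [6] used an infinitesimal version to separate logarithmic from square-root local minimax regret, and [7] treats singular input penalties. Closest to our statistical estimates is [8], which obtains minimax rates on fixed parameter sets, including $T^{1/3}$, by comparing control loss with information for pairs of plants. Section IV follows the same principle, which in estimation goes back to [9]. These works start from a given family of plants. To our knowledge, the size of the largest family that a policy can favor has not been studied.

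In regular estimation, the superefficient parameters form a null set [10], and a countable set in the formulation of Vovk [11]. Here they can form fractals of positive dimension. The second row of the table is the classical bound for graphs of Hölder maps $\mathbb R^p\to\mathbb R^q$ [12]. Our hidden directions turn with the plant, so we use anisotropic coverings of the kind familiar from sub-Riemannian geometry [13]. Our policy borrows the enumeration of closed hypotheses from [14] and the median of means from [15].

*c) Notation:* We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\dim$ for Hausdorff dimension and $\mathcal H^s_\infty$ for Hausdorff content. The positive constants $c,C$ may change from line to line. In statements about one plant, the constants in $O(\cdot)$ may depend on that plant.

## II. Problem Formulation

As in [1], the plant and the stage cost are
$$y_t=Bu_t+w_t,\qquad \|r_t-y_t\|^2+\lambda\|u_t\|^2,$$
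where $B\in\mathbb R^{n\times m}$ is unknown. We take $\lambda>0$. The reference is known and satisfies, for some $\bar r,\mu,t_*>0$,
$$\|r_t\|\le\bar r\quad(t\ge1),\qquad \sum_{i\le t}r_ir_i^\top\succeq\mu tI\quad(t\ge t_*).\tag{1}$$

The noise is i.i.d. with mean zero and finite variance. Its density $f$ has finite Fisher information, meaning $\sqrt f\in H^1(\mathbb R^n)$. With $\kappa=\frac12\int\|\nabla\sqrt f\|^2$, this gives
$$\int\sqrt{f(w)f(w-a)}\,dw\ge1-\kappa\|a\|^2.\tag{2}$$

A policy chooses $u_t$ from past observations and an independent random seed. The same policy is evaluated at every horizon. Its regret $R_T(B)$ is its expected cost over $T$ steps, minus that of the optimal law
$$u_t=K(B)r_t,\qquad K(B)=(B^\top B+\lambda I)^{-1}B^\top.$$
For two plants $B,B'$ we write $\Delta=B'-B$, $K=K(B)$ and $K'=K(B')$. In particular, $\Delta K$ is a matrix product.

Let $\mathcal M_k$ be the set of matrices of rank $k$, where $1\le k\le n$ and $k<m$. Put $p=nk$ and $q=k(m-k)$.

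*Definition 2.1:* For $0<\beta<1/2$, the exceptional sets of a policy are
$$E_\beta=\{B\in\mathcal M_k:R_T(B)=O(T^\beta)\},\qquad E^*_\beta=\{B\in\mathcal M_k:\liminf_T T^{-\beta}R_T(B)<\infty\}.$$
We define $E_0$ likewise by requiring $R_T(B)=O(\log^aT)$ for some $a$, and $E_{1/2}$ by requiring $R_T(B)=o(\sqrt T)$. Finally,
$$D(\beta)=\min\Big\{\frac p{1-\beta},\,p+q\beta\Big\},\qquad D^*(\beta)=\min\Big\{\frac{p+q\beta}{1-\beta},\,p+2q\beta\Big\}.$$

*Example 2.2:* Take $n=1$, $m=2$ and $r_t=1$, so that $p=q=1$. Informally, nearly optimal inputs reveal the length of $B$ at rate $t^{-1/2}$, but hide its direction. A policy may bet that the direction is a particular $(1-\beta)$-Hölder function of the length. If it is right, it learns $B$ at rate $t^{-(1-\beta)/2}$ and pays $O(T^\beta)$. The graph of such a function can have dimension $1+\beta=D(\beta)$. We will see that no policy has regret $o(\sqrt T)$ on a subset of this plane of dimension greater than $3/2$.

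## III. Regret Decomposition

*Lemma 3.1:* For every policy,
$$R_T(B)=\sum_{t\le T}\mathbf E\,(u_t-Kr_t)^\top(B^\top B+\lambda I)(u_t-Kr_t).\tag{3}$$
In particular, regret is nondecreasing in $T$. The map $K(\cdot)$ is bounded and globally Lipschitz. For $B,B'$ in a bounded set,
$$\|\Delta\|\le C\big(\|K'-K\|+\|\Delta K\|\big).\tag{4}$$

*Proof:* Completing the square gives (3). The singular values of $K$ are at most $1/(2\sqrt\lambda)$. From $\lambda K=B^\top(I-BK)$ and $I-BK=\lambda(BB^\top+\lambda I)^{-1}$ we obtain
$$K'-K=\lambda(B'^\top B'+\lambda I)^{-1}\Delta^\top(BB^\top+\lambda I)^{-1}-K'\Delta K.$$
Hence $\|K'-K\|\le2\|\Delta\|/\lambda$. Solving for $\Delta^\top$ in the first term on the right gives (4). ∎

## IV. Information

The Fisher information of the optimal policy has kernel $\{\Delta:\Delta K=0\}$. This kernel is nontrivial exactly when $\operatorname{rank}B<m$, and by (4) each of its nonzero elements changes the optimal gain. This is the degeneracy behind uninformativeness in [1].

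*a) Two Plants with Small Regret:* We first find when a policy can do well at two plants at once.

*Lemma 4.1:* There are $c_0\in(0,1]$ and $C$ such that, for every policy and $t\ge t_*$,
$$t\|\Delta K\|^2+R_t(B)\|\Delta\|^2\le c_0\quad\Longrightarrow\quad t\|K'-K\|^2\le C\big(R_t(B)+R_t(B')\big).$$

*Proof:* Let $\Omega$ be an event, determined by the first $t$ steps, on which $\sum_{i\le t}\|\Delta u_i\|^2\le\varepsilon\le1/\kappa$. We claim that
$$\mathbf P_{B'}(\Omega)\ge\mathbf P_B(\Omega)-\sqrt{2\kappa\varepsilon}.\tag{5}$$
Let $\tilde{\mathbf P}$ be the law under which $y_i$ is generated by $B'$ if $\sum_{l\le i}\|\Delta u_l\|^2\le\varepsilon$, and by $B$ otherwise. It agrees with $\mathbf P_{B'}$ on $\Omega$.

Fix the seed and a history with unspent budget $\varepsilon'\ge0$. The conditional laws of the remaining outputs under $\tilde{\mathbf P}$ and $\mathbf P_B$ have Hellinger affinity at least $1-\kappa\varepsilon'$. This follows by backward induction from (2) and
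$$(1-\kappa a)(1-\kappa(\varepsilon'-a))\ge1-\kappa\varepsilon'\qquad(0\le a\le\varepsilon').$$
The total variation distance between $\tilde{\mathbf P}$ and $\mathbf P_B$ is therefore at most $\sqrt{2\kappa\varepsilon}$, which proves (5).

Now take $\Omega=\{\sum_{i\le t}\|u_i-Kr_i\|^2\le4R_t(B)/\lambda\}$, and define $\Omega'$ in the same way for $B'$. By (3) and Markov's inequality, $\mathbf P_B(\Omega)$ and $\mathbf P_{B'}(\Omega')$ are at least $3/4$. If $c_0$ is small, then on $\Omega$
$$\sum_{i\le t}\|\Delta u_i\|^2\le2\bar r^2t\|\Delta K\|^2+8R_t(B)\|\Delta\|^2/\lambda\le\frac1{32\kappa}.$$
Thus $\mathbf P_{B'}(\Omega)\ge1/2$, and $\Omega$ meets $\Omega'$. On a common trajectory, the triangle inequality and (1) give $\mu t\|K'-K\|^2\le8(R_t(B)+R_t(B'))/\lambda$. ∎

*Definition 4.2:* For a set $F$ of plants, put
$$d(B,B')=\|\Delta K\|+\|\Delta\|^2,\qquad \Gamma_T(F)=\sup_{B,B'\in F}\Big(\frac{\|\Delta\|}{d(B,B')+T^{-1/2}}\Big)^2.$$

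The quantity $\Gamma_T(F)$ is nondecreasing in $T$ and is unchanged by taking the closure of $F$. For distinct points of $F$, with $d=d(B,B')$, we have
$$\|\Delta\|\le2d\,\Gamma_{\lceil d^{-2}\rceil}(F)^{1/2}.\tag{6}$$

*Corollary 4.3:* Suppose that a policy has $R_T\le\rho$ on a bounded set $F$, where $\rho\ge1$. Then $\Gamma_T(F)\le C\rho$. The constant depends on $F$ only through a bound on its norm.

*Proof:* Let $B,B'\in F$ and $\bar d=d(B,B')+T^{-1/2}$. Fix a small $c_1\le c_0/2$. If $\rho\bar d\ge c_1$, then $\|\Delta\|^2\le\bar d\le\rho\bar d^2/c_1$.

Otherwise put $t=\lfloor c_0/(2\bar d^2)\rfloor$. If $c_1$ is small enough, then
$$\max\{t_*,\ \rho,\ c_0/(4\bar d^2)\}\le t\le T.$$
Since $t\bar d^2+\rho\bar d\le c_0$ and $R_t\le R_T$, Lemma 4.1 gives $\|K'-K\|^2\le C\rho\bar d^2$. Now apply (4). ∎

*b) Revealed and Hidden Coordinates:* The dimension calculations use only the following description of $d$.

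*Lemma 4.4:* Each point of $\mathcal M_k$ has a neighborhood with a bi-Lipschitz parametrization by a closed ball $U$ of points $x=(Y,Z)\in\mathbb R^p\times\mathbb R^q$. In this chart, $d$ is within constant factors of
$$\mathsf d(x,x')=\|\ell_x(x'-x)\|+\|x'-x\|^2,\qquad \ell_x(\dot Y,\dot Z)=\dot Y+G_x\dot Z,$$
where the linear map $G_x$ is Lipschitz in $x$.

*Proof:* After permuting the inputs, write $B=YW$ with $W=[I\ \ Z]$. Here $Y\in\mathbb R^{n\times k}$ has full column rank and $Z\in\mathbb R^{k\times(m-k)}$. Since $K=W^\top Y^\top(BB^\top+\lambda I)^{-1}$, the norm of $\Delta K$ is locally comparable to that of
$$\Delta W^\top(WW^\top)^{-1}=Y'-Y+Y'(Z'-Z)Z^\top(I+ZZ^\top)^{-1}.$$
Replacing $Y'$ by $Y$ in the last term changes it by $O(\|x'-x\|^2)$. ∎

## V. Fundamental Limitations

A $\mathsf d$-ball of radius $\sigma$ has width $\sigma$ in $p$ directions and width $\sqrt\sigma$ in $q$ directions. The plants with regret well below $\sqrt T$ occupy only a thin part of each ball of radius $T^{-1/2}$. The next lemma accumulates this effect over many scales.

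*Lemma 5.1:* Fix a chart $U$ and $s,\eta>0$. There are $\varepsilon,C>0$ with the following property. Let $0<\delta\le\delta_0\le1$ and $h\ge\delta$. Suppose that all $x,x'$ in a set $F\subset U$ satisfy
$$\mathsf d(x,x')\le\sigma\ \Rightarrow\ \|x'-x\|^2\le\varepsilon\sigma\qquad\text{for each }\sigma\in[\delta,\delta_0],\tag{7}$$
and that $\mathsf d(x,x')\le\delta$ implies $\|x'-x\|\le h$. Then
$$\mathcal H^s_\infty(F)\le C\,\delta_0^{-q/2}\,\delta^{-p-\eta}\min\{h^s,\ h^q\delta^{s-q}\}.$$

*Proof:* Let $\mathcal N(\sigma)$ be the least size of a partition of $F$ into sets of $\mathsf d$-diameter at most $\sigma$. If $x_0,x,x'$ lie in a set of Euclidean diameter $g$, then
$$\mathsf d(x,x')\le\|\ell_{x_0}(x')-\ell_{x_0}(x)\|+C_1g^2.\tag{8}$$

First partition $F$ into $C\delta_0^{-(p+q)/2}$ sets with $C_1g^2\le\delta_0/2$, and choose a point $x_0$ in each. The image of such a set under $\ell_{x_0}$ has diameter at most $C\sqrt{\delta_0}$ in $\mathbb R^p$. Cut it into $C\delta_0^{-p/2}$ pieces of diameter $\delta_0/2$. By (8), $\mathcal N(\delta_0)\le C\delta_0^{-p-q/2}$.

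Next let $\theta\in(0,1)$ and $\varepsilon=\theta/(2C_1)$. A part of $\mathsf d$-diameter at most $\sigma\in[\delta,\delta_0]$ has $g^2\le\varepsilon\sigma$ by (7). For any of its points $x_0$, its image under $\ell_{x_0}$ has diameter at most $2\sigma$. Cutting that image into pieces of diameter $\theta\sigma/2$ gives
$$\mathcal N(\theta\sigma)\le C_2\theta^{-p}\mathcal N(\sigma),$$
where $C_2$ depends only on $p$. Choose $\theta$ with $C_2\le\theta^{-\eta}$ and iterate. This yields $\mathcal N(\delta)\le C\delta_0^{-q/2}\delta^{-p-\eta}$.

Each final part has Euclidean diameter at most $h$. Moreover, the linear map $x\mapsto(\ell_{x_0}(x),Z)$ has bounded inverse and sends the part into a box with $p$ sides $2\delta$ and $q$ sides $2h$. The part can therefore also be covered by $C(h/\delta)^q$ sets of diameter $\delta$. Use the cheaper cover. ∎

*Theorem 5.2:* For every policy,
$$\dim E_\beta\le D(\beta)\quad(0\le\beta\le1/2),\qquad \dim E^*_\beta\le D^*(\beta)\quad(0<\beta<1/2).$$

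*Proof:* Countably many charts cover $\mathcal M_k$, so we work in one of them. Since $E_0\subset E_\beta$ for all $\beta>0$, we may assume $\beta>0$.

Fix $s>D(\beta)$. Choose $\eta>0$ with $p+\eta<\max\{(1-\beta)s,\ s-q\beta\}$, and take $\varepsilon$ from Lemma 5.1. Consider
$$F=\{x\in U:R_T\le HT^\beta\text{ for all }T\ge T'\}.$$
Corollary 4.3 at $T=\lceil\sigma^{-2}\rceil$ shows that, for small $\sigma$ and $x,x'\in F$,
$$\mathsf d(x,x')\le\sigma\ \Rightarrow\ \|x'-x\|^2\le CH\sigma^{2-2\beta}.$$
If $\beta<1/2$, this implies (7) below a fixed scale $\delta_0$, whatever $H$ is. If $\beta=1/2$, it does so for $H=\varepsilon/C$. In either case countably many such sets $F$ cover $E_\beta\cap U$. Lemma 5.1, with $h$ a multiple of $\delta^{1-\beta}$, gives
$$\mathcal H^s_\infty(F)\le C\delta^{-p-\eta}\min\{\delta^{(1-\beta)s},\ \delta^{s-q\beta}\}\to0\qquad(\delta\to0).$$
Hence $\dim E_\beta\le s$.

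For the second bound, put $F_T=\{x\in U:R_T\le HT^\beta\}$. By monotonicity of regret, each point of $E^*_\beta\cap U$ lies in $F_T$ for infinitely many dyadic $T$, for some integer $H$. With $\delta=T^{-1/2}$, Corollary 4.3 gives
$$\|x'-x\|\le C\delta^{-\beta}\big(\mathsf d(x,x')+\delta\big)\qquad(x,x'\in F_T).$$
For large $T$, Lemma 5.1 therefore applies with $\delta_0=c\delta^{2\beta}$ and $h=C\delta^{1-\beta}$, so
$$\mathcal H^s_\infty(F_T)\le C\delta^{-p-q\beta-\eta}\min\{\delta^{(1-\beta)s},\ \delta^{s-q\beta}\}.$$
If $s>D^*(\beta)$ and $\eta$ is small, these bounds are summable over dyadic $T$. The set of points lying in infinitely many of the $F_T$ then has zero $s$-dimensional content. ∎

For policies that achieve the square-root rate everywhere, the exceptions are also topologically small.

*Proposition 5.3:* If $R_T(B)=O(\sqrt T)$ for every $B\in\mathcal M_k$, then $\liminf R_T(B)/\sqrt T>0$ on an open dense subset of $\mathcal M_k$.

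*Proof:* By (5), the law of the first $T$ steps is continuous in $B$ in total variation. Hence $R_T$ is lower semicontinuous, and the sets $\{B\in\mathcal M_k:R_T(B)\le H\sqrt T\ \forall T\}$, $H\in\mathbb N$, are closed. By Baire's theorem, the union of their interiors is dense.

Let $B$ lie in one such interior. Take $\Delta=av^\top$ with $a\in\operatorname{range}B$, $v\in\ker B$ and $\|\Delta\|^2=M/\sqrt T$. Then $B'\in\mathcal M_k$ and $\Delta K=0$. If $T$ is large and $R_T(B)\le c_0\sqrt T/M$, Lemma 4.1 and (4) give $M\le CH$, with $C$ independent of $M$. Choosing $M>CH$ proves the claim. ∎

## VI. Attainability

*a) A Policy That Bets:* The policy is built from compact sets $F_1,F_2,\dots$ of plants and from schedules $S_1,S_2,\dots\subset\mathbb N$. It bets on the first set that the data have not ruled out.

Fix an integer $b\ge\max\{100,t_*,2\bar r^2/\mu\}$. Put $T_0=0$ and $T_j=b^j$ for $j\ge1$. Epoch $j$ consists of the times in $(T_{j-1},T_j]$. By (1), the Gram matrix of its references is at least $\mu T_jI/2$. During this epoch the policy plays
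$$u_t=K_jr_t+(e_j/T_j)^{1/2}\xi_t,$$
where the $\xi_t$ are independent and uniform on $\{\pm1\}^m$. The epoch is either *quiet*, with $e_j=j^4$, or *loud*, with $e_j=\sqrt{T_j}$. The first epoch is loud, and $K_1=0$.

Each epoch produces three estimates.

1. Let $\hat M_j$ be the least squares coefficient of $y_t$ on $r_t$ in the epoch. The error $\nu_j=\|\hat M_j-BK_j\|$ satisfies $\mathbf E\nu_j^2\le C/T_j$.

2. Given earlier epochs, the matrices $(T_j/e_j)^{1/2}y_t\xi_t^\top$ are independent, with mean $B$ and variance at most $CT_j/e_j$. Their average $\bar B_j$ has conditional mean square error at most $C/e_j$.

3. Split the epoch into $j^2$ nearly equal blocks and average the same matrices in each block. Let $\mathcal A_j$ be the set of matrices within $\varrho_j=j^{3/2}e_j^{-1/2}$ of more than half of these averages. It is compact and has diameter at most $2\varrho_j\le2j^{-1/2}$.

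By Chebyshev's inequality, a block average is farther than $\varrho_j$ from $B$ with probability at most $C/j$. Hoeffding's inequality then gives $\mathbf P(B\notin\mathcal A_j)\le e^{-j^2/8}$ for large $j$. Consequently,
$$\mathcal C_j=\bigcap_{j^{2/3}\le i\le j}\mathcal A_i\qquad\text{satisfies}\qquad\mathbf P(B\notin\mathcal C_j)\le Ce^{-j^{4/3}/8}.\tag{9}$$

At the end of epoch $j$, the policy *selects* the first $F_i$ that meets $\mathcal C_j$, if there is one. It then proceeds as follows.

- If epoch $j$ was loud, it sets $K_{j+1}=K(\bar B_j)$.
- If epoch $j$ was quiet, it sets $K_{j+1}=K(B')$, where $B'$ minimizes $\|B'K_j-\hat M_j\|$ over $F_i\cap\mathcal C_j$. Ties are broken lexicographically. If no set was selected, $K_{j+1}=0$.
- Epoch $j+1$ is loud exactly when no set was selected or $j+1\in S_i$.

Suppose that $j$ is large and $B\in\mathcal C_j$. Since the sets $F_i$ are closed and $\mathcal C_j$ shrinks, the policy selects the first $F_i$ containing $B$, if one exists. If $B$ is outside the closure of $\bigcup_iF_i$, it selects nothing.

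Put $X_j=T_j\mathbf E\|K_j-K(B)\|^2$. For $t$ in epoch $j$,
$$\mathbf E\|u_t-Kr_t\|^2\le C(X_j+\mathbf Ee_j)/T_j,\tag{10}$$
so the epoch contributes at most $C(X_j+\mathbf Ee_j)$ to the regret.

*Lemma 6.1:* There is $\varepsilon_0>0$ such that the following hold for each $B$, with $C$ independent of $j$.

(i) If epoch $j$ is loud with probability at least $1-1/T_j$, then $X_{j+1}\le C\sqrt{T_j}$.

(ii) Let $B\in F_i$. Suppose that, with probability at least $1-1/T_j$, epoch $j$ is quiet, $F_i$ is selected, $B\in\mathcal C_j$, and
$$\|\Delta\|^2\le\varepsilon_0\big(d(B,B')+T_j^{-1/2}\big)\qquad\text{for all }B'\in F_i\cap\mathcal C_j.\tag{11}$$
Then $X_{j+1}\le C(1+\Gamma_{T_j}(F_i))+X_j/2$.

*Proof:* The gains are bounded, so the excluded events contribute $O(1)$ to $X_{j+1}$. Part (i) follows from the error bound for $\bar B_j$.

For (ii), let $B'$ be the minimizer. Since $B$ is a competitor, $\|\Delta K_j\|\le2\nu_j$. With $\bar d=d(B,B')+T_j^{-1/2}$ and $\bar\nu=2\nu_j+T_j^{-1/2}$, it follows that
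$$\bar d\le\bar\nu+\|\Delta\|\big(\|K_j-K\|+\|\Delta\|\big).$$
If $\bar d\le2\bar\nu$, then $\|\Delta\|^2\le4\Gamma_{T_j}(F_i)\bar\nu^2$. Otherwise the last term is at least $\bar d/2$, and (11) gives $\|\Delta\|\le4\varepsilon_0\|K_j-K\|$ provided $\varepsilon_0\le1/4$. In both cases,
$$\|K_{j+1}-K\|^2\le\frac4{\lambda^2}\Big(4\Gamma_{T_j}(F_i)\bar\nu^2+16\varepsilon_0^2\|K_j-K\|^2\Big).$$
Take expectations, multiply by $bT_j$, and choose $\varepsilon_0$ with $64b\varepsilon_0^2/\lambda^2\le1/2$. ∎

Suppose now that the first set $F_i$ containing $B$ has $S_i=\emptyset$ and $\Gamma_T(F_i)=o(\sqrt T)$. By (6), $\|\Delta\|^2=o(d)$ on $F_i$ as $\Delta\to0$. Thus (11) holds for large $j$ whenever $B\in\mathcal C_j$. Lemma 6.1, (9) and (10) give
$$X_j=O\big(1+\Gamma_{T_j}(F_i)\big),\qquad R_{T_J}(B)\le C\sum_{j\le J}\big(\Gamma_{T_j}(F_i)+j^4\big).\tag{12}$$

*b) Which Sets Can Be Exceptional:* The next theorem makes no regularity or measurability assumption on the set of plants.

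*Theorem 6.2:* Let $E\subset\mathbb R^{n\times m}$ and $0<\beta<1/2$. Some policy has $R_T(B)=O(T^\beta)$ at every $B\in E$ if and only if $E$ is a countable union of sets on each of which, for some $C$,
$$\|B'-B\|\le C\,\|(B'-B)K(B)\|^{1-\beta}\qquad\text{for all }B,B'.\tag{13}$$
The same equivalence holds for polylogarithmic regret, with (13) replaced by
$$\|\Delta\|\le C\,\|\Delta K\|\log^C(2+1/\|\Delta\|)\qquad\text{for all }B\ne B'.\tag{14}$$

*Proof:* Given the policy, cover $E$ by the sets $F=\{B\in E:\|B\|\le H,\ R_T(B)\le HT^\beta\ \forall T\}$, $H\in\mathbb N$. Corollary 4.3 and (6) give, on $F$,
$$\|\Delta\|\le Cd^{1-\beta}\le C\|\Delta K\|^{1-\beta}+C\|\Delta\|^{2-2\beta}.$$
Split $F$ into finitely many pieces of small diameter and absorb the last term. This proves (13). In the polylogarithmic case, replace $HT^\beta$ by $H\log^H(T+2)$. Since $d\ge\|\Delta\|^2$, we get $\|\Delta\|\le Cd\log^C(2+1/\|\Delta\|)$, and the quadratic term is absorbed in the same way.

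Conversely, by subdividing and taking closures, we may cover $E$ by compact sets $F_i$ satisfying the stated inequality. Condition (13) gives $\Gamma_T(F_i)=O(T^\beta)$. Condition (14) makes $\Gamma_T(F_i)$ polylogarithmic, as one sees by treating $\|\Delta\|\le T^{-1/2}$ separately. Run the policy with empty schedules and apply (12). ∎

By (4), the memoryless form of the identifiability condition in [5] amounts locally to $\|\Delta\|\le C\|\Delta K\|$. Theorem 6.2 shows that this condition is necessary, up to logarithms and countable unions.

*c) Sharpness:* The following lemma is proved in the Appendix.

*Lemma 6.3:* Let $\mathcal O$ be a nonempty open subset of $\mathcal M_k$.

(a) If $0\le\beta<1/2$ and $s<D(\beta)$, there is a compact $F\subset\mathcal O$ with $\dim F\ge s$ and $\Gamma_T(F)=O(T^\beta)$.

(b) If $0<\beta<1/2$ and $s<D^*(\beta)$, there is a compact $F\subset\mathcal O$ with $\dim F\ge s$ and $\Gamma_{\tau_l}(F)=O(\tau_l^\beta)$ along a sequence with $\log\tau_{l+1}/\log\tau_l\to\infty$.

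*Theorem 6.4:* There is one policy for which all bounds in Theorem 5.2 are equalities, for all $k$ and $\beta$. At every $B\in\mathbb R^{n\times m}$, it satisfies $\mathbf E\|u_t-Kr_t\|^2=O(t^{-1/2})$, and hence $R_T(B)=O(\sqrt T)$.

*Proof:* For each $k$, take a set of type (a) for every admissible rational pair $(\beta,s)$. Also take a set of type (b) for every admissible rational pair $(\beta,s)$ and every rational $\beta'\in(\beta,1/2)$. Enumerate these sets as $F_2,F_3,\dots$, placing $F_i$ in $\{2^{-i}<\|B\|<2^{1-i}\}$. Put $F_1=\{0\}$. The sets are disjoint and their union is closed.

Give $F_1$ and the sets of type (a) empty schedules. For a set of type (b), schedule every epoch as loud except those in the runs
$$\tau_l^{2\beta'}\le T_j\le\tau_l,\qquad l=1,2,\dots$$

If $B$ is outside the union, Lemma 6.1(i) gives $X_j=O(\sqrt{T_j})$. If $B=0$ or $B$ lies in a set of type (a), then (12) gives the same bound. On a set of type (a), it also gives regret $O(T^\beta)$, or $O(\log^5T)$ when $\beta=0$.

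Let $B$ lie in a set $F$ of type (b), and let $j$ be in the $l$th run, with $l$ large. The epoch $j_*$ just before this run is scheduled loud. It satisfies $T_{j_*}\ge\tau_l^{2\beta'}/b$ and $j_*\ge2\beta'j-1\ge j^{2/3}$. By (9), with probability at least $1-1/T_j$ the plant lies in $\mathcal C_{j_*-1}$, $\mathcal C_{j-1}$ and $\mathcal C_j$. On this event, epochs $j_*$ and $j$ follow the schedule, $F$ is selected, and
$$\operatorname{diam}\mathcal C_j\le2j_*^{3/2}T_{j_*}^{-1/4}=o(\tau_l^{-\beta/2}).$$
Since $\Gamma_{T_j}(F)\le C\tau_l^\beta$, this implies (11).

Thus $X_{j+1}\le C\tau_l^\beta+X_j/2$ within the run, while $X_{j+1}\le C\sqrt{T_j}$ outside the runs. It follows that $X_j=O(\sqrt{T_j})$ throughout. The run ends at a time in $(\tau_l/b,\tau_l]$, and the regret up to that time is
$$O\big(\tau_l^{\beta'}+\tau_l^\beta\log\tau_l+\log^5\tau_l\big)=O(\tau_l^{\beta'}).$$
Hence $F\subset E^*_{\beta'}$.

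The exceptional sets increase with $\beta$, and $D,D^*$ are continuous. Taking suprema over the rational parameters proves all the equalities. The last assertion follows from (10). ∎

*Remark 6.5:* This policy is $\alpha$-fast convergent in the sense of [1] for every $\alpha<1/4$. That property alone therefore implies no polynomial lower bound at a given uninformative plant.

## VII. Systems with State

Consider $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $x_1=0$ and standard Gaussian noise. The stage cost is $x_t^\top Q_xx_t+u_t^\top Q_uu_t$, with $Q_x,Q_u\succ0$. Let $\mathcal S$ be the open set of stabilizable $\Theta=[A\ \ B]$ with $A$ invertible. The optimal gain $L$ and the Riccati solution $P$ are smooth on $\mathcal S$. As in [4], regret is the excess cost with terminal weight $P$:
$$R_T(\Theta)=\sum_{t\le T}\mathbf E\,(u_t-Lx_t)^\top(Q_u+B^\top PB)(u_t-Lx_t).$$

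*Theorem 7.1:* Theorem 5.2 holds with $\mathcal S$ in place of $\mathcal M_k$, and with $p=n^2$ and $q=nm$. For each sufficiently small closed ball $\mathcal U$ about a point of $\mathcal S$, one policy attains all the bounds within $\mathcal U$ and has regret $O(\sqrt T)$ at every point of $\mathcal U$.

*Proof:* Put $K(\Theta)=[I\ \ L^\top]^\top$. Regard $x_t$ as the reference, $(x_t,u_t)$ as the input and $x_{t+1}$ as the output. Shrink $\mathcal U$ until all matrices $\Theta K(\Theta')$ with $\Theta,\Theta'\in\mathcal U$ are uniform contractions in one norm. Countably many such balls cover $\mathcal S$. We check the four facts on which the preceding proofs rest.

*Lemma 4.4.* This holds with $\ell_\Theta(\dot A,\dot B)=\dot A+\dot BL(\Theta)$.

*Inequality (4).* The closed loop $\Phi=\Theta K=(I+BQ_u^{-1}B^\top P)^{-1}A$ is stable and invertible. The equations
$$P=\Phi^\top P\Phi+Q_x+L^\top Q_uL,\qquad B^\top=-Q_uL\Phi^{-1}P^{-1},\qquad A=\Phi-BL$$
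express $\Theta$ smoothly in terms of $(\Phi,L)$; compare [16]. Since $\Phi'-\Phi=\Delta K+\Theta'(K'-K)$, inequality (4) follows.

*Lemma 4.1.* Corollary 4.3 uses this lemma only when $R_t(\Theta)\le t$. In that case, stability of $\Phi$ gives $\sum_{i\le t}\mathbf E\|x_i\|^2\le Ct$. With $z_i=Ax_i+Bu_i$,
$$\sum_{i\le t}x_ix_i^\top\succeq\sum_{i<t}\big(w_iw_i^\top+z_iw_i^\top+w_iz_i^\top\big).\tag{15}$$
The right side differs from $(t-1)I$ by a martingale with second moment at most $Ct$. For large $t$, we therefore have $tI/2\preceq\sum_{i\le t}x_ix_i^\top\preceq CtI$ with probability at least $7/8$. Include this event in $\Omega$, in place of (1). Then $\mathbf P_\Theta(\Omega)\ge5/8$ and $\mathbf P_{\Theta'}(\Omega)\ge3/8$, so $\Omega$ still meets $\Omega'$.

*The epoch estimates.* Play $u_t=L_jx_t+(e_j/T_j)^{1/2}\xi_t$. Compute $L_j$ after projecting the plant estimate onto $\mathcal U$, and use the center of $\mathcal U$ as the default estimate. By contraction, the states have uniformly Gaussian tails.

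Consider $l$ consecutive steps of an epoch, starting from a state with $\|x\|^2\le l$, and condition on the past. Then $\sum\mathbf E\|x_t\|^2\le Cl$. The average of $(T_j/e_j)^{1/2}x_{t+1}\xi_t^\top$ estimates $B$ with mean square error at most $CT_j/(e_jl)$, since its errors are martingale differences.

By the argument at (15), the state Gram matrix is at least $lI/4$ except with probability $C/l$. On that event regress $x_{t+1}$ on $x_t$, and otherwise return zero. Project the result onto a fixed ball containing all the closed loops. This estimates $A+BL_j$ with mean square error at most $C/l$, and supplies $\hat M_j$. Combining the two estimates gives an estimate of $\Theta$ with mean square error at most $CT_j/(e_jl)$. It replaces the epoch and block averages.

The probability that some block of epoch $j$ starts from too large a state is at most $Cj^2e^{-cT_j/j^2}$. This is negligible in the bounds for $\nu_j$ and the gains. Counting such blocks as successes and using Azuma's inequality in place of Hoeffding's proves (9). The regret of the epoch is at most
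$$C\,\mathbf E\big[\|K_j-K\|^2(T_j+\|x_{T_{j-1}+1}\|^2)+e_j\big]\le C(X_j+\mathbf Ee_j).$$

The proofs of Theorem 5.2, Lemma 6.1 and the regret bounds in Theorem 6.4 now apply. In the last of these, place the sets $F_i$ in disjoint shells shrinking to the center of $\mathcal U$, and let $F_1$ consist of that center. ∎

## VIII. Discussion

Measured by the size of the exceptional set, the transition to square-root regret is discontinuous. A policy that stays below $\sqrt T$ at all large horizons makes its exceptional set thin at every small scale, which costs at least $q/2$ dimensions. A policy that only needs occasional good horizons can explore between them, and the loss then vanishes as $\beta\uparrow1/2$.

The policy of Theorem 6.4 is an extremal example, and we do not propose it as a practical controller. Its constants depend on the plant. The proof of Proposition 5.3 shows that they cannot be locally uniform near an exceptional plant.

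*Directions for Future Work:* Theorem 6.2 does not distinguish $\log T$ from its higher powers. We also have not determined the largest dimension of $\{\limsup R_T/\sqrt T\le a\}$ as a function of $a$, which would describe the inside of the jump. The case $\lambda=0$ requires a separate analysis, since (4) fails there.

## Appendix

We prove Lemma 6.3 by the energy method [17, Theorem 4.13]: a compact set carrying a probability measure with finite energy $\iint\|x-x'\|^{-s}$ has dimension at least $s$. By increasing $s$, we may assume $s>0$ and $s\ne q$. We work in a chart $U$ inside $\mathcal O$.

*a) A Random Tree:* Let $\Lambda\ge4$ be a large integer depending only on the chart. For an integer $N\ge2$, put $\theta=1/(\Lambda N)$ and $\delta_j=\theta^j$. Suppose that, for $j\ge j_0$, we are given numbers $h_j$ and positive integers $N_j$ with
$$\delta_j\le h_j\le\delta_{j+1}^{1/2},\qquad\theta h_j\le h_{j+1}\le h_j/2,\tag{16}$$
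$$N_j>1\ \Rightarrow\ h_{j+1}=\delta_{j+2}^{1/2}\le h_j/(\Lambda N_j).\tag{17}$$

The root, at level $j_0$, is placed at the center of $U$. A node $v$ at level $j$ and position $x_v$ has one child for each pair
$$a\in N^{-1}\{0,\dots,N-1\}^p,\qquad g\in N_j^{-1}\{0,\dots,N_j-1\}^q.$$
This child is placed at
$$x_v+(\delta_ja-G_{x_v}\zeta,\ \zeta),\qquad\zeta=h_j(g+\omega_{v,a}),$$
where the $\omega_{v,a}$ are independent and uniform on $[0,1]^q$. The step has length at most $Ch_j$, and $\ell_{x_v}$ maps it to $\delta_ja$. For large $j_0$ the tree stays in $U$. Let $F$ be the compact set of limits of its branches.

Consider two branches that separate at a node $v$ of level $j$, through children $(a,g)$ and $(a',g')$. Let $x,x'$ be their limits. All nodes from $v$ onward lie within $Ch_j$ of $x$. Summing their steps gives
$$\ell_x(x'-x)=\delta_j(a'-a)+O(\delta_{j+1}+h_j^2)=\delta_j(a'-a)+O(\delta_{j+1}),$$
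with constants depending only on the chart. There are two cases.

- If $a\ne a'$, then $\delta_j\|a'-a\|\ge\Lambda\delta_{j+1}$. For large $\Lambda$, this gives $\|\ell_x(x'-x)\|\ge\delta_{j+1}$ and hence $\|x'-x\|\ge c\delta_{j+1}$. Also, $Z'-Z$ has density at most $h_j^{-q}$, because it contains the independent summand $h_j\omega_{v,a'}$.
- If $a=a'$, then $N_j>1$. By (17), $\|Z'-Z\|\ge h_j/N_j-Ch_{j+1}\ge h_{j+1}=\delta_{j+2}^{1/2}$ for large $\Lambda$.

In both cases,
$$\|x'-x\|\le Ch_j,\qquad\mathsf d(x,x')\ge\delta_{j+2}.\tag{18}$$

From now on $C$ may depend on $N$. In the first case, integrate $h_j^{-q}(\delta_{j+1}+\|z\|)^{-s}$ over $\|z\|\le Ch_j$. In the second, use $h_{j+1}\ge\theta h_j$. Either way,
$$\mathbf E\|x'-x\|^{-s}\le Ch_j^{-q}\max\{h_j^{q-s},\delta_j^{q-s}\}.$$

Give $F$ the law of the limit of a uniformly chosen branch. Two independent branches separate at level $j$ with probability at most $\pi_j=\prod_{j_0\le i<j}N^{-p}N_i^{-q}$. Some realization therefore has finite energy, and $\dim F\ge s$, provided
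$$\sum_j\pi_jh_j^{-q}\max\{h_j^{q-s},\delta_j^{q-s}\}<\infty.\tag{19}$$

*b) Proof of Lemma 6.3(a):* Take $h_j=\delta_j^{1-\beta}$ and $N_j=1$. Condition (16) holds for large $j_0$. By (18), $\|x'-x\|\le C\mathsf d(x,x')^{1-\beta}$ on $F$, so $\Gamma_T(F)=O(T^\beta)$. The $j$th term of (19) is at most
$$C\Lambda^{pj}\max\{\theta^{(p-s(1-\beta))j},\ \theta^{(p+q\beta-s)j}\}.$$
Both exponents are positive when $s<D(\beta)$. The series therefore converges for large $N$. ∎

*c) Proof of Lemma 6.3(b):* Choose integers $J_l$ with $J_{l+1}/J_l\to\infty$, and put $J'_l=\lceil2\beta J_l\rceil$. We may assume that the intervals $[J'_l,J_l)$ are disjoint and lie above $j_0$. Call their levels *frozen*.

Start from $h_{j_0}=\delta_{j_0+1}^{1/2}$. At frozen levels put $h_{j+1}=\theta h_j$ and $N_j=1$. At all other levels put
$$h_{j+1}=\min\{\delta_{j+2}^{1/2},\ h_j/2\},\qquad N_j=\max\{1,\ \lfloor h_j/(\Lambda h_{j+1})\rfloor\}.$$
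Conditions (16) and (17) hold by induction. From $h_j\le\theta^{j/2}$ and the rule at frozen levels, we obtain
$$h_j\le\theta^{\min\{j,J_l\}-J'_l/2}\qquad\text{for all }j,l.\tag{20}$$
With $\tau_l=\theta^{-2J_l}$, inequalities (18) and (20) give $\|x'-x\|\le C\tau_l^{\beta/2}(\mathsf d(x,x')+\tau_l^{-1/2})$ on $F$. Thus $\Gamma_{\tau_l}(F)=O(\tau_l^\beta)$.

It remains to check (19). At a level that is not frozen, the quantity $\pi_j\delta_j^{-p}h_j^{-q}$ grows by a factor of at most $\Lambda_1=\Lambda^p(2\Lambda)^q$. At a frozen level it grows by a factor of at most $\Lambda_1\theta^{-q}$.

Let $J'_l\le j<J'_{l+1}$ and $i=\min\{j,J_l\}$. Then $J'_l\ge2\beta i$, and the number of frozen levels below $j$ is $i-J'_l+o(j)$. Hence the $j$th term of (19) is at most $C\Lambda_1^j\theta^{\chi_j-o(j)}$, where for $s>q$
$$\chi_j=(p+q-s)j-q(i-J'_l)\ge(p+2q\beta-s)j,$$
and for $s<q$, using (20),
$$\chi_j=pj+(q-s)(i-J'_l/2)-q(i-J'_l)\ge p(j-i)+\big(p+q\beta-s(1-\beta)\big)i.$$
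Since $s<D^*(\beta)$, in both cases $\chi_j\ge cj$ with $c>0$ independent of $N$. The series (19) converges for large $N$. ∎
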